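\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{How many zeros must sure screening keep?\\ Sharp exponents for sparse, weakly correlated Gaussian variables in ultra-high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study procedures that screen a $p$-dimensional Gaussian covariance matrix from $n$ observations and must keep every correlation of magnitude at least $c\sqrt{\log p/n}$. Smaller nonzero correlations are allowed. The cost of a procedure is the worst-case expected number of zero entries that it keeps. We assume that $\log p=o(n)$, that at most $p^{\vartheta}$ correlations are nonzero, and that each variable has at most $p^{o(1)}$ correlations above a slowly vanishing level. Let $\phi(x,y)=x-(c-\sqrt{2y})_+^2/2$. Thresholding the sample correlations at the best level costs $p^{\phi(2,\vartheta)+o(1)}$. A lower bound for all procedures shows that this exponent is optimal if $p^\vartheta\le np$ or $\vartheta=2$. If $n=p^{o(1)}$ and $1<\vartheta<2$, the optimal exponent is instead $\max\{\phi(2,1),\phi(\vartheta,\vartheta)\}$, which is strictly smaller for every $c>\sqrt2$. A polynomial-time procedure based on random walks comes arbitrarily close to it. When $n$ is a positive power of $p$ and $p^\vartheta$ lies strictly between $np$ and $p^2$, our bounds do not match in general.
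\end{abstract}

\section{Introduction}\label{sec:intro}

Consider independent observations
\begin{equation}\label{model}
X_1,\ldots,X_n\sim N_p(0,\Sigma_0),
\end{equation}
where $\Sigma_0$ is positive definite with correlation matrix $R_0=(\rho_{jk})$. The dimension $p$ may be far larger than $n$, and at most $s_0$ of the correlations $\rho_{jk}$, $j<k$, are nonzero.

To make Bayesian inference feasible in this model, \citet{lee2022} keep only the entries whose sample correlation exceeds a threshold $r$ in magnitude, and place a beta-mixture prior on them. The main step of their Gibbs sampler has a cost proportional to the number of entries kept. They prove that the screen keeps all nonzero entries when these exceed $r$ by slightly more than $2\sqrt{\log(n\vee p)/n}$, to first order. They also observe that the screen may keep some zeros, since the prior shrinks them afterwards. In practice they choose a level $\rho_\star$ above which a correlation is considered meaningful, and calibrate $r$ so that such correlations are rarely lost. This raises the following question. \emph{If every correlation of magnitude at least $\rho_\star$ must be kept, and nothing prevents smaller nonzero correlations, how many zeros must be kept as well?}

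Sure screening was introduced for regression by \citet{fan2008}. For correlations, \citet{hero2011} described the number of discoveries made by thresholding, and \citet{luo2014} combined sure screening with control of the expected false positive rate. \citet{cai2011} proved exact support recovery by adaptive thresholding under a beta-min condition with constant above $4$, and showed that their threshold constant $2$ cannot be lowered. These results analyze thresholding rules. They do not say whether a procedure that uses the whole sample correlation matrix could keep fewer entries.

For a sparse mean vector, sharp limits for selection are known with independent noise \citep{butucea2018}, and for thresholding with dependent noise \citep{gao2020}. The least favorable priors in such problems place the signals at random. A correlation matrix does not allow this once the number of signals is much larger than $p/\rho_\star^2$, because the resulting matrix is indefinite. To our knowledge, the smallest cost of sure screening has not been determined in this range.

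In this paper, we determine it on the exponent scale when $\log p\ll n\le p^{o(1)}$, which includes the usual screening regime $\log p=n^a$ with $0<a<1$. We assume that each variable has at most $p^{o(1)}$ correlations above a slowly vanishing level. Write $\rho_\star=c\sqrt{\log p/n}$, $s_0=p^{\vartheta+o(1)}$ and
\begin{equation}\label{phi}
\phi(x,y)=x-\tfrac12\big(c-\sqrt{2y}\big)_+^2 .
\end{equation}
The smallest worst-case expected number of retained zeros is $p^{f+o(1)}$, where
\[
f=\max\big\{\phi(2,\vartheta\wedge1),\ \phi(\vartheta,\vartheta)\big\}
\]
(Theorem \ref{thm:exact}). Correlation screening with the best threshold has exponent $\phi(2,\vartheta)$ (Theorem \ref{thm:cor}). It is therefore optimal at both ends, $\vartheta\le1$ and $\vartheta=2$, and loses a power of $p$ everywhere between them as soon as $c>\sqrt2$.

The lower bound (Theorem \ref{thm:lower}) holds for all sample sizes with $\log p=o(n)$. Its main part uses a factor model with a prior on a lattice, which respects positive definiteness and produces many exact zeros. The upper bound (Theorem \ref{thm:walk}) rests on the fact that many large entries in a sparse positive definite matrix must form many cycles of bounded length. An entry whose sample correlation happens to be small can then be recognized from the other entries.

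Section \ref{sec:problem} defines the cost and the parameter space, and Section \ref{sec:walk} describes the new procedure. Section \ref{sec:theory} states the results, whose proofs are in the Appendix. Section \ref{sec:threshold} gives consequences for the choice of threshold, and Section \ref{sec:disc} discusses what remains open.

\section{Sure Screening without a Beta-min Condition}\label{sec:problem}

\subsection{Cost of a screening procedure}

We write $e=(j,k)$, $j<k$, for a pair of variables, and regard it as an edge on the vertex set $\{1,\ldots,p\}$. Let
\[
S_0=\{e:\rho_e\ne0\},\qquad S_\star=\{e:|\rho_e|\ge\rho_\star\}.
\]
A screening procedure is any set of pairs $\hat S$ computed from the data, possibly with randomization. Fix $0<\alpha<1$. For a parameter space $\calU$, we call $\hat S$ \emph{sure} if
\[
\inf_{\Sigma_0\in\calU}\bbP_0(S_\star\subseteq\hat S)\ge1-\alpha,
\]
and we define its cost by
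\[
V(\hat S)=\sup_{\Sigma_0\in\calU}\bbE_0|\hat S\setminus S_0| .
\]
Pairs with $0<|\rho_e|<\rho_\star$ may be kept or dropped without penalty. Let $V^*$ be the infimum of $V(\hat S)$ over all sure procedures. These may depend on $\calU$ and $\rho_\star$.

Let $x_j\in\bbR^n$ be the $j$th column of the data matrix and $\hat\rho_{jk}=\langle x_j,x_k\rangle/(\|x_j\|\|x_k\|)$. The procedure of \citet{lee2022} is
\begin{equation}\label{corscreen}
S_r(\hat R)=\{e:|\hat\rho_e|>r\}.
\end{equation}
Let $V^{\rm cor}$ be the infimum of its cost over the nonrandom thresholds $r\ge0$ for which it is sure.

\subsection{Parameter space}

Unless stated otherwise, we take
\begin{equation}\label{space}
\calU=\Big\{\Sigma_0\succ0:\ |S_0|\le s_0,\ \ \max_j\#\{k\ne j:|\rho_{jk}|>\bar\rho\}\le b\Big\},
\end{equation}
where $\bar\rho\to0$ slowly and $b\le p^{o(1)}$. The second restriction excludes large groups of strongly correlated variables. It allows a few strong correlations per variable, as well as large groups of weakly correlated variables. For example, $\calU$ contains block diagonal matrices with equicorrelated blocks of size $\lfloor s_0/p\rfloor$ and correlation $\rho_\star$. No bound on the eigenvalues is imposed.

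We use the scaled quantities
\[
\lambda_n=\sqrt{\log p/n},\qquad \theta_e=\rho_e/\lambda_n,\qquad z_e=\hat\rho_e/\lambda_n .
\]

\section{Screening via Random Walks}\label{sec:walk}

\subsection{Screening procedure}\label{subsec:proc}

Suppose $\rho_\star=c\lambda_n$ with $c>\sqrt2$. Fix an integer $\ell\ge5$ and set
\[
\epsilon=\ell^{-2},\qquad h=(c-\sqrt2)/3,\qquad F=s_0\,n^{\ell}p^{4/\ell},\qquad c_0=\lceil c^2\rceil+3 .
\]
A \emph{run} starts from the weights
\begin{equation}\label{initial}
a_e^{(1)}=p^{-(c-h-|z_e|)_+/h},
\end{equation}
which are a soft version of the indicators of $|z_e|\ge c-h$. For $i=1,\ldots,\ell^2$, it performs the following steps.
\begin{itemize}
\item Draw a set $T_i$ that contains each pair independently with probability $p^{-\epsilon}$, independently of the data and of all other draws.
\item Let $A$ be the symmetric $p\times p$ matrix with entries $a_e^{(i)}$ for $e\in T_i$ and zeros elsewhere. Let $D$ be diagonal with $D_{jj}=p^{2/\ell}+\sum_kA_{jk}$, and compute
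\begin{equation}\label{score}
w^{(i)}=\frac{F}{\tr D}\,A(D^{-1}A)^{2\ell-2}.
\end{equation}
\item Set $a_e^{(i+1)}=a_e^{(i)}/(1+w_e^{(i)})$ for every pair $e$.
\end{itemize}
The score of $e$ in the run is $w_e=\sum_iw_e^{(i)}$. The rows of $D^{-1}A$ sum to at most one, so
\begin{equation}\label{mass}
\sum_ew_e\le\ell^2F .
\end{equation}
Perform $J=4c_0\ell^2+1$ independent runs on the same data, and let $W_e$ be the median of the $J$ scores of $e$. The \emph{walk screen} is
\begin{equation}\label{walkscreen}
\hat S_\ell=\{e:|z_e|\ge t_1\}\ \cup\ \{e:|z_e|\ge t_2,\ W_e\ge p^{-\epsilon}\},
\end{equation}
where $t_1=(c-\sqrt{2+6/\ell})_+$ and $t_2=(c-\sqrt{2\vartheta+2/\ell})_+$.

\subsection{Interpretation and computational cost}

The threshold $t_2$ is low enough to protect all $s_0$ nonzero entries. By \eqref{mass}, it is applied to only about $F$ pairs. The remaining pairs face the threshold $t_1$, which protects only about $p$ entries. This suffices because all but about $p$ of the large correlations receive a large score.

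The score \eqref{score} is a weighted count of walks of length $2\ell-1$ between the two ends of a pair. Positive definiteness and sparsity force most large correlations to be joined by many such walks (Lemma \ref{lem:cycle}). Each round lowers the weights of the pairs already explained, so that the next round concentrates on the others.

The scores and the final thresholding use the same observations. The resulting selection bias is small because the scores are built from a bounded number of layers of sums, products and ratios of nonnegative numbers. An $o(1)$ change in all the inputs $z_e$ changes a score only by a factor $p^{o(1)}$.

Several ingredients have precedents. Walk counts are standard in link prediction \citep{liben2007}, and the reweighting is a form of boosting \citep{freund1997}. Learning weights for a hypothesis from the other hypotheses is the cross-weighting of \citet{ignatiadis2021}, and the use of stability to control selection bias follows the idea of \citet{dwork2015}.

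For fixed $\ell$ and $c$, the procedure needs the sample correlations and a bounded number of matrix products. It therefore takes $O(np^2+p^3)$ operations.

\section{Theoretical Results}\label{sec:theory}

All limits are taken as $p\to\infty$ under the following conditions.
\begin{enumerate}
\item[\bf (C1)] $\log p=o(n)$ and $\log n/\log p\to\gamma\in[0,\infty]$.
\item[\bf (C2)] $\rho_\star=c\lambda_n$ and $s_0=p^{\vartheta+o(1)}$ for constants $c>0$ and $0<\vartheta\le2$.
\item[\bf (C3)] $\bar\rho\to0$, $\bar\rho\ge\lambda_n^{1/3}\vee(\log p)^{-1}$ and $0\le b\le p^{o(1)}$.
\end{enumerate}
Condition (C1) makes the sample correlations uniformly consistent, and $\gamma=0$ is the ultra-high-dimensional case. Condition (C2) puts $\rho_\star$ on the scale at which the cost is a power of $p$. Condition (C3) implies $\bar\rho/\rho_\star\to\infty$, so the restriction in \eqref{space} concerns only correlations far above the level of interest.

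\subsection{Lower bound for all screening procedures}

\begin{theorem}[Lower bound]\label{thm:lower}
Under model \eqref{model} and conditions (C1)--(C3),
\[
V^*\ge p^{f_\gamma-o(1)},\qquad f_\gamma=\max\big\{\phi\big(2,\vartheta\wedge(1+\gamma)\big),\ \phi(\vartheta,\vartheta)\big\}.
\]
\end{theorem}

The quantity $p^{\phi(x,y)}$ is the cost of protecting $p^y$ signals that are mixed with $p^x$ zeros. The first term of $f_\gamma$ comes from signals scattered over all pairs, and positive definiteness limits their number to about $np$. The second term comes from a factor model on about $\sqrt{s_0}$ variables, in which $s_0^{1-o(1)}$ signals are mixed with as many exact zeros. This model exists however slowly $n/\log p$ diverges.

\begin{theorem}[Correlation screening]\label{thm:cor}
Under model \eqref{model} and conditions (C1)--(C3), $V^{\rm cor}=p^{\phi(2,\vartheta)+o(1)}$.
\end{theorem}

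\subsection{Optimal cost}

\begin{theorem}[Walk screening]\label{thm:walk}
Under model \eqref{model} and conditions (C1)--(C3), assume $c>\sqrt2$ and $\gamma<\infty$. For every fixed $\ell\ge5$,
\[
\inf_{\Sigma_0\in\calU}\bbP_0(S_\star\subseteq\hat S_\ell)\ge1-p^{-1/\ell+o(1)}
\]
and
\[
V(\hat S_\ell)\le p^{\phi(2,\,1+3/\ell)+o(1)}+p^{\phi(\vartheta+\ell\gamma+5/\ell,\ \vartheta+1/\ell)+o(1)} .
\]
\end{theorem}

The three theorems together give the main result.

\begin{theorem}[Optimal exponent]\label{thm:exact}
Assume model \eqref{model} and conditions (C1)--(C3).
\begin{enumerate}
\item[(i)] If $\gamma=0$, then $V^*=p^{\max\{\phi(2,\vartheta\wedge1),\,\phi(\vartheta,\vartheta)\}+o(1)}$.
\item[(ii)] If $\vartheta\le1+\gamma$ or $\vartheta=2$, then $V^*$ and $V^{\rm cor}$ both equal $p^{\phi(2,\vartheta)+o(1)}$.
\item[(iii)] Replace $\calU$ by the set of matrices with $|S_0|\le s_0$ and all eigenvalues in $(\epsilon_0,\epsilon_0^{-1})$, for a fixed $0<\epsilon_0<1$. Then $V^*$ and $V^{\rm cor}$ both equal $p^{\phi(2,\vartheta\wedge(1+\gamma))+o(1)}$.
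\end{enumerate}
\end{theorem}

By part (i), when $\gamma=0$ correlation screening has a suboptimal exponent if and only if $1<\vartheta<2$ and $c>\sqrt2$. For each such $(\vartheta,c)$, Theorem \ref{thm:walk} shows that it remains suboptimal for all sufficiently small $\gamma>0$.

We can now compare with \citet{lee2022}, taking $p\ge n$. The proof of their Theorem 4.1 treats each pair separately. It therefore shows that \eqref{corscreen} is sure with $r=(c-2-\delta)\lambda_n$, for $0<\delta<c-2$, even when intermediate correlations are present. As $\delta\downarrow0$ this gives the exponent $\phi(2,2)$. By part (ii), no procedure improves their constant $2$ in our setting when $s_0=p^{2-o(1)}$. By part (iii), on the parameter space of their posterior convergence theorem the best constant is $\sqrt{2\{\vartheta\wedge(1+\gamma)\}}$, and their procedure attains it. By part (i), once the eigenvalue bound is removed, changing the threshold is no longer enough.

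\section{Choice of Threshold and Examples}\label{sec:threshold}

\subsection{Choice of threshold}

For $c>\sqrt{2\vartheta}$, the best threshold in \eqref{corscreen} is $r=\{c-\sqrt{2\vartheta}+o(1)\}\lambda_n$. At this threshold a correlation equal to $\rho_\star$ is lost with probability $s_0^{-1+o(1)}$. This is the false negative rate at which the calibration of \citet{lee2022} should be run if all meaningful correlations are to be kept.

One may also ask when a sure procedure can have $V(\hat S)\to0$. For $\gamma=0$, Theorem \ref{thm:exact} shows that this is possible if $c>c^*(\vartheta)$ and impossible if $c<c^*(\vartheta)$, where
\[
c^*(\vartheta)=
\begin{cases}
2+\sqrt{2\vartheta}, & 0<\vartheta\le1,\\
2+\sqrt2, & 1\le\vartheta\le(3+2\sqrt2)/4,\\
2\sqrt{2\vartheta}, & (3+2\sqrt2)/4\le\vartheta\le2 .
\end{cases}
\]
For correlation screening, the corresponding constant is $2+\sqrt{2\vartheta}$ throughout. In the third range, the critical value of $\rho_\star$ is asymptotically $\sqrt{8\log s_0/n}$, which does not involve $p$.

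\subsection{Examples}

Table \ref{tab} evaluates the exponents for $\gamma=0$. In the first column, correlation screening cannot save any power of $p$. In the last, the walk screen with large $\ell$ keeps no zeros with high probability, while every sure correlation screen has polynomial cost.

\begin{table}[h]
\centering
\caption{Exponent of $p$ in the cost of sure screening when $n=p^{o(1)}$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$(\vartheta,c)$ & $(1.8,1.8)$ & $(1.5,2)$ & $(1.8,3)$ & $(1.5,3)$ & $(1.5,3.5)$\\
\midrule
Correlation screening & 2.00 & 1.96 & 1.39 & 1.20 & 0.44\\
Optimal & 1.93 & 1.83 & 1.19 & 0.74 & $-0.06$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have found the optimal exponent for sure screening over \eqref{space} when $\gamma=0$, when $\vartheta\le1+\gamma$, and when $\vartheta=2$. In the remaining range, $\gamma>0$ and $1+\gamma<\vartheta<2$, the bounds do not match in general, because the walk counts lose a factor $n^\ell$. The restriction on strong correlations is needed only in the analysis of the walk screen. The lower bound remains valid without it, but we do not claim that it is then sharp.

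The walk screen needs $s_0$ and $\rho_\star$ as inputs, and its constants grow quickly with $\ell$. Its purpose is to show what can be attained, and we make no claim about its performance at moderate $p$. We have also not studied the posterior distribution that results from combining it with a shrinkage prior.

\appendix
\section*{Appendix A. Proof of main results}

We call an event \emph{negligible} if its probability is $O(p^{-c_0})$, where $c_0=\lceil c^2\rceil+3$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the matrices and pairs under consideration, and inequalities are asserted for all large $p$. The spectral norm is $\|\cdot\|$, and $C$ denotes a constant that may change from line to line.

\medskip\noindent
{\bf Proof of Theorem \ref{thm:lower}}. A procedure that is sure for $c$ is sure for every larger value, and $\phi(x,y)=x$ for $c\le\sqrt{2y}$. To prove a lower bound with exponent $\phi(x,y)$, we may therefore assume $c\ge\sqrt{2y}$.

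\emph{Step 1: a family of models.} Let $2m\le p$, and let $u_1,\ldots,u_m\in\bbR^K$ be unit vectors with $|u_j^Tu_k|\le\bar\rho$ for $j\ne k$. For $H\in\bbR^{K\times K}$ with $\|H\|<1$, take independent vectors
\[
Y=(Y',Y'')\sim N_{2K}(0,\Gamma_H),\quad \xi\sim N_p(0,I),\qquad
\Gamma_H=\begin{pmatrix}I&H\\H^T&I\end{pmatrix}.
\]
With $\nu=1/\log p$, define coordinates $j$ and $m+k$ of an observation, for $1\le j,k\le m$, as
\begin{equation}\label{family}
\sqrt{1-\nu}\,u_j^TY'+\sqrt\nu\,\xi_j\qquad\text{and}\qquad\sqrt{1-\nu}\,u_k^TY''+\sqrt\nu\,\xi_{m+k}.
\end{equation}
The other coordinates are those of $\xi$. The resulting covariance matrix $\Sigma_H$ is a positive definite correlation matrix. Its entry at $e=(j,m+k)$ is $(1-\nu)u_j^THu_k$.

Let $\bbP_H$ be the law of $n$ independent copies of $(Y,\xi)$, together with any randomness used by the procedure. The map \eqref{family} does not depend on $H$. Put $\rho'=\rho_\star/(1-\nu)$ and
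\[
\calE(H)=\{e=(j,m+k):u_j^THu_k=\rho'\},\qquad H_e=H-\rho'u_ju_k^T .
\]
A pair $e\in\calE(H)$ has correlation $\rho_\star$ under $H$ and correlation zero under $H_e$.

\emph{Step 2: a change of measure.} Let $\pi$ be a probability mass function on matrices $H$. Suppose that a set $\calG$ has the following properties, uniformly in $H\in\calG$ and $e\in\calE(H)$:
\begin{equation}\label{good}
\|H\|=o(1),\quad|\calE(H)|\ge p^{y-o(1)},\quad\Sigma_H,\Sigma_{H_e}\in\calU,\quad\pi(H_e)\ge\kappa\,\pi(H).
\end{equation}
Fix $\delta>0$, and let $L_e=d\bbP_{H_e}/d\bbP_H$ and $L=p^{c\sqrt{2y}-c^2/2-\delta}$. For each $e$, the map $H\mapsto H_e$ is injective. Hence every sure $\hat S$ satisfies
\begin{align*}
V(\hat S)&\ge\sum_{H\in\calG}\sum_{e\in\calE(H)}\pi(H_e)\,\bbP_{H_e}(e\in\hat S)\\
&\ge\kappa L\sum_{H\in\calG}\pi(H)\sum_{e\in\calE(H)}\bbP_H(e\in\hat S,\ L_e\ge L)\\
&\ge\kappa L\,\pi(\calG)\{1-\alpha-o(1)\}.
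\end{align*}
The last line holds because $\calE(H)\subseteq\hat S$ with probability at least $1-\alpha$, while some $e\in\calE(H)$ has $L_e\ge L$ with probability $1-o(1)$ by Lemma \ref{lem:extreme}. Since $\delta$ is arbitrary,
\begin{equation}\label{switch}
V^*\ge\kappa\,\pi(\calG)\,p^{\,y-(c-\sqrt{2y})^2/2-o(1)} .
\end{equation}

\emph{Step 3: scattered signals.} Fix $0<y<\vartheta\wedge(1+\gamma)$. Take $K=m=\lfloor p/2\rfloor$, and let the $u_j$ be the coordinate vectors. Let $H=\rho'N$, where the entries of $N$ are independent and equal $1$, $-1$ and $0$ with probabilities $q$, $q$ and $1-2q$, for $q=p^{y-2}$. With probability $1-o(1)$, at least $p^y/8$ entries equal $1$ and at most $p^y\le s_0$ entries are nonzero.

If $y<1$, a union bound shows that every row and column has $O(1)$ nonzero entries with probability $1-o(1)$, and then $\|N\|=O(1)$. If $y\ge1$, the matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012}, with summands of norm at most one and variance parameter $2mq$, gives $\|N\|=O(p^{(y-1)/2}\log p)$ with probability $1-o(1)$. Since $y-1<\gamma$, in both cases $\|H\|=o(1)$.

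All correlations have magnitude at most $\rho_\star\le\bar\rho$. Thus \eqref{good} holds with $\pi(\calG)\to1$ and $\kappa=(1-2q)/q$. By \eqref{switch}, $V^*\ge p^{\phi(2,y)-o(1)}$. Letting $y\uparrow\vartheta\wedge(1+\gamma)$ gives the first term of $f_\gamma$.

\emph{Step 4: a factor model on a lattice.} Take $m=\lfloor(\sqrt{s_0}\wedge p)/2\rfloor$, so that $|S_0|\le s_0$ for every $H$. Let $K$ be the smallest even integer above $6\log p/\bar\rho^2$. By (C3), $K=O(\log^3p)$. Hoeffding's inequality and a union bound give sign vectors $\sigma_1,\ldots,\sigma_m\in\{\pm1\}^K$ such that $u_j=\sigma_j/\sqrt K$ satisfy the requirement of Step 1. Let
\[
H=\frac{\rho'}{K}N,\qquad N\in\mathbb Z^{K\times K},\qquad\pi(H)\propto\exp\Big(-\frac{\|N\|_F^2}{2\tau^2}\Big),\qquad\tau^2=\frac{K^2}{\bar\rho\log p}.
\]
The entries of $N$ are independent, symmetric discrete Gaussian variables. They satisfy $\bbE\exp(tN_{11})\le\exp(t^2\tau^2/2)$ for all $t$, and hence $\bbE N_{11}^2\le\tau^2$ \citep{canonne2020}.

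The pair $e=(j,m+k)$ lies in $\calE(H)$ exactly when $\sigma_j^TN\sigma_k=K^2$. In that case $H_e$ corresponds to $N-\sigma_j\sigma_k^T$, whose squared Frobenius norm is $\|N\|_F^2-K^2$. Therefore
\[
\pi(H_e)=\kappa\,\pi(H),\qquad\kappa=p^{\bar\rho/2}=p^{o(1)} .
\]
This translation is a bijection from $\{\sigma_j^TN\sigma_k=K^2\}$ onto $\{\sigma_j^TN\sigma_k=0\}$.

Since $K^2$ is even, $\sigma_j^TN\sigma_k$ has the law of $Z-Z'$, where $Z$ and $Z'$ are independent sums of $K^2/2$ entries. Chebyshev's inequality gives $\pi(|Z|\le K\tau)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\omega:=\pi\{e\in\calE(H)\}=\kappa^{-1}\sum_{v\in\mathbb Z}\pi(Z=v)^2\ge\frac{1}{4\kappa(2K\tau+1)}=p^{-o(1)} .
\]
The variable $|\calE(H)|$ has mean $\omega m^2$ and is at most $m^2$. It is therefore at least $\omega m^2/2=p^{\vartheta-o(1)}$ with probability at least $\omega/2$.

By the norm bound for sub-Gaussian matrices \citep[Theorem 4.4.5]{vershynin2018}, $\|N\|\le C\tau\sqrt K$ except with probability $2\exp(-K)=o(\omega)$. On this event, (C3) gives
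\[
\|H\|=O(\lambda_n\bar\rho^{-3/2})=O(\bar\rho^{3/2}),\qquad\|H_e\|\le\|H\|+\rho'\le\bar\rho .
\]
All correlations of $\Sigma_H$ and $\Sigma_{H_e}$ are then at most $\bar\rho$ in magnitude. Thus \eqref{good} holds with $y=\vartheta$ and $\pi(\calG)\ge\omega/4$, and \eqref{switch} gives $V^*\ge p^{\phi(\vartheta,\vartheta)-o(1)}$. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:cor}}. For the upper bound, take $r=0$ if $c\le\sqrt{2\vartheta}$. Otherwise take $r=t\lambda_n$ with $0<t<c-\sqrt{2\vartheta}$. By Lemma \ref{lem:tail}, the probability of losing a pair of $S_\star$ is at most $s_0p^{-(c-t)^2/2+o(1)}=o(1)$, and the cost is at most $p^{2-t^2/2+o(1)}$. Let $t\uparrow c-\sqrt{2\vartheta}$.

For the lower bound we may again assume $c\ge\sqrt{2\vartheta}$. Take any $H$ in the set $\calG$ of Step 4, and let $t=c-\sqrt{2\vartheta}+\delta$ for a small $\delta>0$. With probability $1-o(1)$, some $e\in\calE(H)$ has $z_e\le t$, by Lemma \ref{lem:extreme}. With probability $1-o(1)$, every $e\in\calE(H)$ has $z_e\ge c-\sqrt{2\vartheta}-\delta\ge-t$, by Lemma \ref{lem:tail}(ii) and a union bound. Hence a sure threshold satisfies $r<t\lambda_n$. At $\Sigma_0=I$, it keeps at least $p^{2-t^2/2-o(1)}$ zeros in expectation, by Lemma \ref{lem:tail}(iii). Let $\delta\downarrow0$. \hfill$\blacksquare$

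\medskip\noindent
{\bf Proof of Theorem \ref{thm:walk}}.

\emph{Step 1: little weight remains at the end of a run.} Let $M_i=\sum_ea_e^{(i)}$. We claim that
\begin{equation}\label{residual}
\bbE_0M_{\ell^2+1}\le3p^{1+2/\ell}.
\end{equation}
If $|\theta_e|<h$ and $|z_e-\theta_e|\le\sqrt2$, then $|z_e|\le c-2h$ and $a_e^{(1)}\le1/p$. The weights never increase. By Lemma \ref{lem:tail}(ii), the pairs with $|\theta_e|<h$ therefore have expected total weight at most $p^{1+o(1)}$ in every round. The pairs with $a_e^{(i)}<p^{-2}$ have total weight at most one. Call all other pairs \emph{active} in round $i$.

Condition on the data and on $T_1,\ldots,T_{i-1}$. Put $a_e=a_e^{(i)}$ and
\[
d_j=p^{2/\ell}+\sum_{e\ni j}a_e,\qquad\mu=\sum_jd_j=p^{1+2/\ell}+2M_i,
\]
and define $Q_e(\cdot)$ by \eqref{Qdef} in Appendix C. We adapt the sampling argument of \citet{karger1995}. Examine the active pairs in a fixed order, starting from an empty list $\calB$. Call $e$ \emph{exposed} if $Q_e(\calB)<p^\epsilon/F$ when it is examined. Append $e$ to $\calB$ if it is exposed and belongs to $T_i$.

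By Lemma \ref{lem:cycle}, the final list has total weight less than $p^{-2\epsilon}\mu$. Whether $e$ is exposed depends only on the draws for earlier pairs, and $e\in T_i$ has probability $p^{-\epsilon}$. The expected total weight of the exposed pairs is thus at most $p^{-\epsilon}\mu$.

If an active pair is not exposed, then $w_e^{(i)}\ge FQ_e(\calB)\ge p^\epsilon$, because $\calB\subseteq T_i$ and $D_{jj}\le d_j$. Its weight falls by a factor of at least $p^\epsilon$. Adding the contributions gives
\begin{align*}
\bbE_0M_{i+1}&\le p^{1+o(1)}+1+p^{-\epsilon}\big(p^{1+2/\ell}+2\bbE_0M_i\big)+p^{-\epsilon}\bbE_0M_i\\
&\le3p^{-\epsilon}\bbE_0M_i+p^{1+2/\ell}.
\end{align*}
Since $M_1\le p^2$ and $\epsilon\ell^2=1$, iteration proves \eqref{residual}.

\emph{Step 2: a score is nearly independent of its own correlation.} Fix $e$ with $|\theta_e|\le C_1+c$, where $C_1$ is the constant of Lemma \ref{lem:tail}. Take $g$, $z^\circ$ and $\calD_e$ from Lemma \ref{lem:decouple}. Call a run \emph{clean} for $e$ if $T=\bigcup_iT_i$ is disjoint from $\calD_e$. Let $w_e^\circ$ be the score computed from $z^\circ$ with the same sets $T_i$. Then $g$ is independent of $(w_e^\circ,T)$.

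We claim that in a clean run, outside a negligible event,
\begin{equation}\label{stable}
p^{-\epsilon/2}w_e^\circ\le w_e\le p^{\epsilon/2}w_e^\circ .
\end{equation}
Let $\eta_i$ be the largest absolute difference between the logarithms of the two versions of $a_{e'}^{(i)}$, over $e'\in T$. By \eqref{initial} and Lemma \ref{lem:decouple}, $\eta_1=O(\bar\rho\log p)$. Every entry of $w^{(i)}$ is a sum of nonnegative terms. Each term has $2\ell-1$ weights in its numerator, and has $\tr D$ and $2\ell-2$ diagonal entries of $D$ in its denominator. The two versions of $w^{(i)}$ thus agree entrywise within a factor $\exp\{(4\ell-2)\eta_i\}$, and $\eta_{i+1}\le4\ell\eta_i$. The number of rounds is fixed and $\bar\rho\to0$, so \eqref{stable} follows.

A run fails to be clean with probability at most $\ell^2|\calD_e|p^{-\epsilon}\le p^{-\epsilon/2}$. The event that more than half of the runs fail has probability at most $2^Jp^{-J\epsilon/4}$, and is negligible. Outside it, $W_e\ge p^{-\epsilon}$ implies $w_e\ge p^{-\epsilon}$ in some clean run, and $W_e<p^{-\epsilon}$ implies $w_e<p^{-\epsilon}$ in some clean run.

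\emph{Step 3: the cost.} Let $\rho_e=0$. Use Step 2, Lemma \ref{lem:tail}(ii) and the independence of $g$, and then \eqref{stable} once more:
\begin{align*}
\bbP_0(|z_e|\ge t_2,\ W_e\ge p^{-\epsilon})
&\le p^{-t_2^2/2+o(1)}\,\bbP_0(\text{clean},\ w_e^\circ\ge p^{-3\epsilon/2})+O(p^{-c_0})\\
&\le p^{-t_2^2/2+o(1)}\,\bbP_0(w_e\ge p^{-2\epsilon})+O(p^{-c_0}).
\end{align*}
By \eqref{mass}, at most $\ell^2Fp^{2\epsilon}$ pairs have $w_e\ge p^{-2\epsilon}$. Summing over $e$ gives
\[
V(\hat S_\ell)\le p^{2-t_1^2/2+o(1)}+Fp^{2\epsilon-t_2^2/2+o(1)} .
\]
This is the stated bound, since $Fp^{2\epsilon}\le p^{\vartheta+\ell\gamma+5/\ell}$.

\emph{Step 4: sure screening.} A pair $e\in S_\star$ is lost only if $|z_e|<t_2$, or if $|z_e|<t_1$ and $W_e<p^{-\epsilon}$. Each of these events is empty when its threshold is zero. By Lemma \ref{lem:tail}(iii), the probabilities of the first event sum to at most $s_0p^{-\vartheta-1/\ell+o(1)}=p^{-1/\ell+o(1)}$.

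The second event is negligible if $|\theta_e|>C_1+c$. Otherwise, put $\pi_e=\bbP_0(\text{clean},\ w_e^\circ<p^{-\epsilon/2})$. As in Step 3,
\begin{equation}\label{miss}
\bbP_0(|z_e|<t_1,\ W_e<p^{-\epsilon})\le p^{-1-3/\ell+o(1)}\pi_e+O(p^{-c_0}).
\end{equation}
Suppose that the event defining $\pi_e$ occurs and that $|g|\le1$. Outside a negligible event, we then have $w_e<1$ and $|z_e|\ge c-h$. Hence $a_e^{(1)}=1$, and $a_e^{(\ell^2+1)}\ge\exp(-w_e)>1/3$. By the independence of $g$,
\[
\tfrac12\pi_e\le3\,\bbE_0a_e^{(\ell^2+1)}+O(p^{-c_0}).
\]
By \eqref{residual}, these $\pi_e$ sum to $O(p^{1+2/\ell})$. The sum of \eqref{miss} is therefore at most $p^{-1/\ell+o(1)}$. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:exact}}. In case (ii), $f_\gamma=\phi(2,\vartheta)$, so Theorems \ref{thm:lower} and \ref{thm:cor} match. They also match in case (i) if $\vartheta\le1$ or $c\le\sqrt2$. For the rest of (i), Theorem \ref{thm:walk} bounds $\limsup\log V^*/\log p$ for each $\ell$, and this bound tends to $f_0$ as $\ell\to\infty$.

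In case (iii), $\|R_0\|\le\epsilon_0^{-2}$, so $\sum_k\rho_{jk}^2\le\epsilon_0^{-2}$ for each $j$. Hence $|S_\star|\le s_0\wedge(\epsilon_0^{-2}p/\rho_\star^2)$. The upper bound in the proof of Theorem \ref{thm:cor} uses only the size of $S_\star$, and gives the exponent $\phi(2,\vartheta\wedge(1+\gamma))$. The matrices in Step 3 of the proof of Theorem \ref{thm:lower} have eigenvalues $1+o(1)$, so they give the matching lower bound. \hfill$\blacksquare$

\section*{Appendix B. Concentration and decoupling for correlation coefficients}

Sample correlations are invariant under scaling of the variables, so we assume unit variances. Let $(U_i,U_i')$, $i\le n$, be independent copies of a centered Gaussian pair $(U,U')$. Since $\log p=o(n)$, Bernstein's inequality \citep[Theorem 2.8.1]{vershynin2018} gives
\begin{equation}\label{bern}
\Big|\frac1n\sum_iU_iU_i'-\bbE UU'\Big|\le C\lambda_n\sqrt{\bbE U^2\,\bbE U'^2}
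\end{equation}
except with probability $p^{-c_0-2}$. Thus \eqref{bern} holds for $O(p^2)$ such pairs at once, outside a negligible event.

\begin{lemma}\label{lem:tail}
The following hold uniformly over all positive definite $\Sigma_0$.
\begin{enumerate}
\item[(i)] There is a constant $C_1$ such that $\max_e|z_e-\theta_e|\le C_1$ outside a negligible event.
\item[(ii)] If $|\theta_e|\le C_1+c$, there is a standard normal variable $g=g_e$ such that, outside a negligible event, $z_e=\theta_e+g/\sqrt{\log p}+O(\lambda_n)$.
\item[(iii)] Fix $0\le t\le c$. If $\rho_e=0$, then $\bbP_0(|z_e|\ge t)=p^{-t^2/2+o(1)}$. If $e\in S_\star$, then $\bbP_0(|z_e|\le t)\le p^{-(c-t)^2/2+o(1)}$.
\end{enumerate}
\end{lemma}

\noindent
{\bf Proof}. Part (i) follows from \eqref{bern}. For $e=(j,k)$, put
\begin{equation}\label{gdef}
v=x_j/\|x_j\|,\qquad\xi=(x_k-\rho_ex_j)/\sqrt{1-\rho_e^2},\qquad g=\langle v,\xi\rangle .
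\end{equation}
The vector $\xi\sim N_n(0,I)$ is independent of $x_j$, so $g$ is standard normal. Moreover,
\[
\hat\rho_e=\big(\rho_e\|x_j\|+\sqrt{1-\rho_e^2}\,g\big)/\|x_k\| .
\]
Outside a negligible event, $|g|=O(\sqrt{\log p})$ and all column norms equal $\sqrt n\{1+O(\lambda_n)\}$. This proves (ii). Part (iii) follows from (i), (ii) and the normal tail estimates, because $c_0>c^2/2$. \hfill$\blacksquare$

\begin{lemma}\label{lem:decouple}
Let $\Sigma_0\in\calU$ and $|\theta_e|\le C_1+c$, and let $g$ be as in \eqref{gdef}. There are a nonrandom set $\calD_e$ of at most $(2b+2)^2$ pairs and an array $z^\circ$ independent of $g$ such that, outside a negligible event,
\[
\max_{e'\notin\calD_e}\big|\,(|z_{e'}|\wedge c)-(|z_{e'}^\circ|\wedge c)\,\big|=O(\bar\rho).
\]
\end{lemma}

\noindent
{\bf Proof}. For $e=(j,k)$, let $\calN$ consist of $j$, $k$ and all $l$ with $|\rho_{jl}|\vee|\rho_{kl}|>\bar\rho$. Let $\calD_e$ be the set of pairs with both ends in $\calN$. Regress every column on $\xi$:
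\[
x_l=\beta_l\xi+x_l^\perp,\qquad\beta_l=\frac{\rho_{kl}-\rho_e\rho_{jl}}{\sqrt{1-\rho_e^2}} .
\]
The collection $(x_l^\perp)$ is independent of $\xi$, and $x_j^\perp=x_j$. Given this collection, $g$ is standard normal and independent of $\xi-gv$. Hence the columns $x_l^\circ=x_l-\beta_lgv$ are jointly independent of $g$. Let $z^\circ$ be their sample correlations divided by $\lambda_n$.

We have $|\beta_l|\le1$ for all $l$, and $|\beta_l|\le3\bar\rho$ for $l\notin\calN$. Outside a negligible event, $|g|=O(\sqrt{\log p})$ and $|\langle v,x_l\rangle|\le C\sqrt n(|\rho_{jl}|+\lambda_n)$ for all $l$. For $l\notin\calN$ and any $l'$, it follows that
\begin{align*}
\langle x_l^\circ,x_{l'}^\circ\rangle-\langle x_l,x_{l'}\rangle
&=-g\beta_l\langle v,x_{l'}\rangle-g\beta_{l'}\langle v,x_l\rangle+g^2\beta_l\beta_{l'}\\
&=O(n\lambda_n\bar\rho).
\end{align*}
All original and modified columns have norm $\sqrt n\{1+O(\lambda_n)\}$. Thus $z_{e'}^\circ=\{1+O(\lambda_n)\}z_{e'}+O(\bar\rho)$ for $e'\notin\calD_e$, and truncation at $c$ gives the result. \hfill$\blacksquare$

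\begin{lemma}\label{lem:extreme}
In model \eqref{family}, suppose that $\|H\|=o(1)$ and $|\calE(H)|\ge p^{y-o(1)}$ for a fixed $y>0$. For each fixed $\delta>0$, with $\bbP_H$-probability $1-o(1)$ there is a pair $e\in\calE(H)$ such that
\[
z_e\le c-\sqrt{2y}+\delta\qquad\text{and}\qquad d\bbP_{H_e}/d\bbP_H\ge p^{c\sqrt{2y}-c^2/2-\delta}.
\]
\end{lemma}

\noindent
{\bf Proof}. Write $Y=\Gamma_H^{1/2}(G',G'')$ with independent standard Gaussian vectors $G',G''\in\bbR^K$. For $e=(j,m+k)$, put
\[
\zeta_e=\frac1{n\lambda_n}\sum_{i=1}^n(u_j^TG_i')(u_k^TG_i'').
\]
Given $G_1',\ldots,G_n'$, these variables are centered Gaussian. The conditional covariance of $\zeta_{(j,m+k)}$ and $\zeta_{(j',m+k')}$ is
\[
\frac{u_k^Tu_{k'}}{\log p}\cdot\frac1n\sum_i(u_j^TG_i')(u_{j'}^TG_i').
\]
By \eqref{bern}, outside a negligible event the variances are $\{1+o(1)\}/\log p$ and the other covariances are $o(1/\log p)$. The Sudakov--Fernique comparison with independent variables \citep[Theorem 7.2.11]{vershynin2018} shows that $\max_{e\in\calE(H)}(-\zeta_e)$ has conditional mean at least $\sqrt{2y}-o(1)$. By Gaussian concentration, its conditional variance is $O(1/\log p)$. Hence, with probability $1-o(1)$,
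\begin{equation}\label{minzeta}
\min_{e\in\calE(H)}\zeta_e\le-\sqrt{2y}+o(1).
\end{equation}

The coordinates in \eqref{family} differ from $u_j^TG'$ and $u_k^TG''$ by Gaussian variables of variance $o(1)$. By bilinearity and \eqref{bern}, $z_e=c+\zeta_e+o(1)$ for all $e\in\calE(H)$, outside a negligible event.

For the likelihood ratio, let $B$ be the $2K\times2$ matrix with columns $(u_j,0)$ and $(0,u_k)$, and let $\Pi=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\Gamma_{H_e}=\Gamma_H-\rho'B\Pi B^T$. Let $\Psi=I_2+o(1)$ be the covariance matrix of $B^T\Gamma_H^{-1}Y$, and let $\hat\Psi$ be its sample second moment matrix. The two coordinates of $B^T\Gamma_H^{-1}Y$ again differ from $u_j^TG'$ and $u_k^TG''$ by variables of variance $o(1)$. Outside a negligible event, we therefore have $\hat\Psi-\Psi=O(\lambda_n)$ and $(\hat\Psi-\Psi)_{12}=\lambda_n\{\zeta_e+o(1)\}$ for all $e$. The determinant and Woodbury identities give
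\begin{align*}
\log\frac{d\bbP_{H_e}}{d\bbP_H}
&=-\frac n2\log\det(I_2-\rho'\Psi\Pi)-\frac{n\rho'}2\tr\big\{\Pi(I_2-\rho'\Psi\Pi)^{-1}\hat\Psi\big\}\\
&=-n\rho'(\hat\Psi-\Psi)_{12}-\frac{n\rho'^2}4\tr\{(\Psi\Pi)^2\}+O(n\lambda_n^3)\\
&=\{-c\zeta_e-c^2/2+o(1)\}\log p .
\end{align*}
The minimizer in \eqref{minzeta} satisfies both claims. \hfill$\blacksquare$

\section*{Appendix C. Auxiliary result on cycles}

Given weights $a_e$ and positive numbers $d_1,\ldots,d_p$ with sum $\mu$, define for a set of pairs $\calB$ and a pair $e=(j,k)$
\begin{equation}\label{Qdef}
Q_e(\calB)=\frac1\mu\sum\frac{a_{v_0v_1}a_{v_1v_2}\cdots a_{v_{2\ell-2}v_{2\ell-1}}}{d_{v_1}\cdots d_{v_{2\ell-2}}},
\end{equation}
where the sum is over all walks $j=v_0,v_1,\ldots,v_{2\ell-1}=k$ with edges in $\calB$. The constants $\ell$, $\epsilon$, $h$ and $F$ are those of Section \ref{subsec:proc}. The proof below uses trace norm duality as in bounds on margins \citep{forster2002}, and discards degenerate walks by the method of \citet{janzer2023}.

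\begin{lemma}\label{lem:cycle}
Let $R_0$ be a correlation matrix with $|S_0|\le s_0$. Let $\calB$ be an ordered list of distinct pairs with $|\rho_e|\ge h\lambda_n$ and weights $p^{-2}\le a_e\le1$. Suppose that
\[
p^{2/\ell}+\sum_{e\in\calB,\,e\ni j}a_e\le d_j\le2p\ \text{ for all }j,\qquad\sum_{e\in\calB}a_e\ge p^{-2\epsilon}\mu .
\]
Then, for all large $p$, some $e\in\calB$ satisfies $Q_e(\calB_{<e})\ge p^\epsilon/F$, where $\calB_{<e}$ is the set of pairs that precede $e$.
\end{lemma}

\noindent
{\bf Proof}. Choose a cut of the vertices that carries at least half of the weight of $\calB$. Group its edges by the dyadic ranges of $a_e$ and of the values $d_j$ at the two ends. There are $O(\log^3p)$ groups. The heaviest one is a bipartite graph with $N$ edges between disjoint vertex sets $V_1$ and $V_2$, such that
\[
a\le a_e\le2a,\qquad\Delta_i\le d_j\le2\Delta_i\ \ (j\in V_i),\qquad\beta:=Na/\mu\ge p^{-2\epsilon-o(1)},
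\]
for some $a\le1$ and $\Delta_1,\Delta_2\ge p^{2/\ell}$. Its parts have sizes $p_i\le\mu/\Delta_i$, and its maximum degree is at most $\Delta=2(\Delta_1\vee\Delta_2)/a$. Let $G$ be its unweighted $p\times p$ adjacency matrix. Then $\chi_\ell=\tr G^{2\ell}$ counts its closed walks of length $2\ell$.

\emph{There are many closed walks.} Let $R_{12}$ be the $V_1\times V_2$ block of $R_0$, and let $\|\cdot\|_{(q)}$ denote the Schatten $q$-norm. Since $R_0$ is a Gram matrix of unit vectors, $\|R_{12}\|_{(1)}\le\sqrt{p_1p_2}$. By sparsity, $\|R_{12}\|_{(2)}^2\le s_0$. Let $B$ be the $V_1\times V_2$ matrix with entries $\operatorname{sign}(\rho_e)$ on the edges of $G$ and zeros elsewhere. Dropping the signs in the trace gives $\|B\|_{(2\ell)}^{2\ell}=\tr\{(BB^T)^\ell\}\le\chi_\ell$. By H\"older's inequality, used twice,
\[
Nh\lambda_n\le\tr(B^TR_{12})\le\|B\|_{(2\ell)}\,\|R_{12}\|_{(1)}^{1-1/\ell}\,\|R_{12}\|_{(2)}^{1/\ell}.
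\]
Therefore
\begin{equation}\label{manywalks}
\chi_\ell\ge\frac{(Nh\lambda_n)^{2\ell}}{s_0}\Big(\frac{\Delta_1\Delta_2}{\mu^2}\Big)^{\ell-1}.
\end{equation}

\emph{Few closed walks repeat an edge.} Fix two of the $2\ell$ steps, separated by segments of lengths $u$ and $u'$ with $u+u'=2\ell-2$. The number of closed walks that use the same edge at these two steps is
\[
\sum_{j,k}G_{jk}\big\{(G^u)_{kk}(G^{u'})_{jj}+(G^u)_{jk}(G^{u'})_{jk}\big\}.
\]
Put $y_j=(G^{2\ell-2})_{jj}$. The spectral theorem and the Cauchy--Schwarz and Jensen inequalities give $|(G^u)_{jk}|\le(y_jy_k)^{u/(4\ell-4)}$, including for $j=k$. Each product in braces is thus at most $y_j+y_k$, and the sum is at most $4\Delta\chi_{\ell-1}$. In total, at most $8\ell^2\Delta\chi_{\ell-1}$ closed walks repeat an edge.

H\"older's inequality for the eigenvalues gives $\chi_{\ell-1}\le p^{1/\ell}\chi_\ell^{1-1/\ell}\le p^{1/\ell}\chi_\ell/\|G\|^2$. Also, $\|G\|^2\ge N^2/(p_1p_2)\ge\beta^2\Delta_1\Delta_2/a^2$. The proportion of closed walks that repeat an edge is therefore at most
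\[
\frac{16\ell^2p^{1/\ell}a}{\beta^2(\Delta_1\wedge\Delta_2)}\le p^{-1/\ell+4/\ell^2+o(1)}\le\frac12,
\]
because $\ell\ge5$.

\emph{Some edge closes many walks.} Take a closed walk with distinct edges, and remove the edge $e$ that comes last in $\calB$. What remains is a walk of length $2\ell-1$ in $\calB_{<e}$ between the ends of $e$. Each such edge and walk arise from at most $4\ell$ closed walks, by rotation and reflection. Hence some edge $e$ has at least $\chi_\ell/(8\ell N)$ such walks. Each of them has $\ell-1$ interior vertices in each part. By \eqref{Qdef} and \eqref{manywalks},
\[
Q_e(\calB_{<e})\ge\frac{\chi_\ell}{8\ell N}\cdot\frac{a^{2\ell-1}}{\mu(4\Delta_1\Delta_2)^{\ell-1}}
\ge\frac{(h\lambda_n)^{2\ell}\beta^{2\ell-1}}{2\ell\,4^\ell s_0}
\ge\frac{p^{-4/\ell+2\epsilon-o(1)}}{s_0n^\ell}\ge\frac{p^\epsilon}{F}.
\]
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Butucea et~al.(2018)]{butucea2018}
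C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov.
Variable selection with Hamming loss.
\emph{The Annals of Statistics}, 46(5):1837--1875, 2018.

\bibitem[Cai and Liu(2011)]{cai2011}
T.~Cai and W.~Liu.
Adaptive thresholding for sparse covariance matrix estimation.
\emph{Journal of the American Statistical Association}, 106(494):672--684, 2011.

\bibitem[Canonne et~al.(2020)]{canonne2020}
C.~L. Canonne, G.~Kamath, and T.~Steinke.
The discrete Gaussian for differential privacy.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Preserving statistical validity in adaptive data analysis.
In \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, pages 117--126, 2015.

\bibitem[Fan and Lv(2008)]{fan2008}
J.~Fan and J.~Lv.
Sure independence screening for ultrahigh dimensional feature space.
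\emph{Journal of the Royal Statistical Society: Series B}, 70(5):849--911, 2008.

\bibitem[Forster(2002)]{forster2002}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication complexity.
\emph{Journal of Computer and System Sciences}, 65(4):612--625, 2002.

\bibitem[Freund and Schapire(1997)]{freund1997}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gao and Stoev(2020)]{gao2020}
Z.~Gao and S.~Stoev.
Fundamental limits of exact support recovery in high dimensions.
\emph{Bernoulli}, 26(4):2605--2638, 2020.

\bibitem[Hero and Rajaratnam(2011)]{hero2011}
A.~Hero and B.~Rajaratnam.
Large-scale correlation screening.
\emph{Journal of the American Statistical Association}, 106(496):1540--1552, 2011.

\bibitem[Ignatiadis and Huber(2021)]{ignatiadis2021}
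N.~Ignatiadis and W.~Huber.
Covariate powered cross-weighted multiple testing.
\emph{Journal of the Royal Statistical Society: Series B}, 83(4):720--751, 2021.

\bibitem[Janzer(2023)]{janzer2023}
O.~Janzer.
Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles.
\emph{Israel Journal of Mathematics}, 253:813--840, 2023.

\bibitem[Karger et~al.(1995)]{karger1995}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
\emph{Journal of the ACM}, 42(2):321--328, 1995.

\bibitem[Lee et~al.(2022)]{lee2022}
K.~Lee, S.~Jo, K.~Lee, and J.~Lee.
Scalable and optimal Bayesian inference for sparse covariance matrices via screened beta-mixture prior.
arXiv:2206.12773, 2022.

\bibitem[Liben-Nowell and Kleinberg(2007)]{liben2007}
D.~Liben-Nowell and J.~Kleinberg.
The link-prediction problem for social networks.
\emph{Journal of the American Society for Information Science and Technology}, 58(7):1019--1031, 2007.

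\bibitem[Luo et~al.(2014)]{luo2014}
S.~Luo, R.~Song, and D.~Witten.
Sure screening for Gaussian graphical models.
arXiv:1407.7819, 2014.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
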